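# Which Losses Does an MMD Ambiguity Set Certify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust domain adaptation uses Maximum Mean Discrepancy (MMD) ambiguity sets because their radius does not depend on the data dimension $N$. When one Gaussian kernel defines both the predictors and the ambiguity set, the loss generally lies outside the kernel's Hilbert space, and the usual risk certificate does not apply. We ask which losses are certified nonetheless. Among continuous symmetric losses, the certificate is dimension-free only for multiples of the absolute loss, whose worst-case risk gap at radius $\epsilon$ has order $(\log(2/\epsilon))^{-1/2}$ uniformly in $N$. For the squared loss, the worst gap over all dimensions tends to exactly $1/4$ as $\epsilon\to0$. More generally, for every such loss and every bandwidth, we find the exact limit of the gap when $N^{-k/2}\ll\epsilon\ll N^{-(k-1)/2}$. For power losses we give two-sided bounds valid for all $N$ and $\epsilon$. The weights computed by kernel mean matching can realize half of the limiting gap.

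## I. Introduction

Domain adaptation (DA) by instance weighting replaces the unknown target risk with a weighted source risk. The largest error of this replacement over a hypothesis class is the discrepancy distance [1]. Kernel Mean Matching (KMM) [2] chooses the weights by minimizing a simpler quantity, the MMD.

Distributionally Robust Optimization (DRO) minimizes the worst-case risk over a ball of distributions. An MMD ball of radius $O(n^{-1/2})$ contains the population in any dimension [3]. The dimension-free guarantees in [3–5] assume that the loss, or at least the optimal loss, belongs to the Reproducing Kernel Hilbert Space (RKHS) of the ball. Duality holds without this assumption [6], but does not by itself give a rate.

Awad and Atia [7] combine the two ideas in Distributionally Robust Domain Adaptation (DRDA). They use the squared loss and one Gaussian bandwidth $\sigma$ for the predictor $h$, the labeling function $g$ and the MMD. Their analysis bounds the norm of $(h-g)^2$ at bandwidth $\sigma$ by norms at bandwidth $\sigma/\sqrt2$, although the former can be infinite. With the true density ratio, one can repair the argument by changing the bandwidth of the MMD. Learned weights, however, have been matched only at bandwidth $\sigma$. We therefore ask what an MMD ball of a given bandwidth certifies about a given loss. Our contributions are the following.

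1. We find the exact high-dimensional limit of the worst-case risk gap for every continuous symmetric loss. The gap vanishes uniformly in the dimension only when a power loss $|h-g|^q$ is paired with bandwidth $\sigma/\sqrt q$.
2. For power losses we bound the gap from both sides for all dimensions and radii. It splits into a roughness term, which is dimension-free, and a bandwidth mismatch term, which is not.
3. We derive a generalization bound for learned weights, and show that KMM attains its high-dimensional limit up to a factor of two.

For the common bandwidth of [7] and a radius of order $n^{-1/2}$, the gaps are as follows.

| Regime | Squared loss | Absolute loss |
|---|---|---|
| $N$ fixed | $\asymp n^{-1/4}(\log n)^{-3/8}$ | $\asymp(\log n)^{-1/2}$ |
| $\log N\ll\log n\ll N$ | $n^{-(\log 3+o(1))/\log(N/\log n)}$ | $\asymp(\log n)^{-1/2}$ |
| $N^{k-1}\ll n\ll N^k$ | tends to $E_k>0$, with $E_1=1/4$ | $\asymp(\log n)^{-1/2}$ |

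The closest earlier result is that bandwidth $\sigma/\sqrt2$ controls the squared loss [8], [3]. Viering, Krijthe and Loog [8] also note that equal bandwidths may leave an approximation error, without determining its size. The pairing of $|h-g|^q$ with the $q$-th power of the kernel appears in [9] through RKHS membership, which can fail unless $q$ is an even integer. For functions outside the Gaussian RKHS, [10] gives logarithmic upper bounds on a fixed compact domain. Our bounds need no membership, are two-sided, and track the dimension. Thresholds at powers of the dimension are known for kernel regression [11] and kernel tests [12]. Here they arise in a supremum over all distributions and predictors.

## II. Background

### A. Notation

Let $K_t(x,y)=e^{-t|x-y|^2}$ on $\mathbb R^N$, with RKHS $\mathcal H_t$. For a finite signed measure $\nu$, let $\|\nu\|_{\rm TV}$ be its total variation and put
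$$D_t(\nu)=\Big(\iint K_t\,d\nu\,d\nu\Big)^{1/2}=\sup_{\|f\|_{\mathcal H_t}\le1}\int f\,d\nu .$$
The MMD is $d_t(\mathbf P,\mathbf Q)=D_t(\mathbf P-\mathbf Q)$.

Given a subspace $V$, write $x=x'+x''$ with $x'\in V$ and $x''\perp V$, and set $s=|x''|^2$. For $t,u\ge0$, the symbols $\mathcal H_{t,u}$ and $D_{t,u}$ refer to the kernel $K_t(x',y')K_u(x'',y'')$. Thus $\mathcal H_{t,t}=\mathcal H_t$, and $\mathcal H_{t,0}$ is the Gaussian RKHS on $V$. We write $\operatorname{osc}=\sup-\inf$ and $(b)_j=b(b+1)\cdots(b+j-1)$.

### B. The risk gap of an ambiguity set

We rescale the inputs so that $h,g\in\mathcal H_1$. This covers any dependence of $\sigma$ on $N$. The ambiguity set uses $K_a$, which has bandwidth $\sigma/\sqrt a$, so DRDA corresponds to $a=1$.

The loss is $l(|f|)$, where $f=h-g$ and $l:[0,1]\to\mathbb R$ is continuous with $l(0)=0$. Define
$$\omega_N(\epsilon)=\sup\Big\{\mathbb E^{\mathbf P}l(|f|)-\mathbb E^{\mathbf Q}l(|f|):\ \|f\|_{\mathcal H_1}\le1,\ d_a(\mathbf P,\mathbf Q)\le\epsilon\Big\}.\tag{1}$$
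This is the largest amount by which the worst-case risk over a ball can exceed the risk at its center.

The differences $\nu=\mathbf P-\mathbf Q$ are exactly the signed measures of mass zero with $\|\nu\|_{\rm TV}\le2$. Scaling $\nu$ gives $\omega_N(C\epsilon)\le C\omega_N(\epsilon)$ for $C\ge1$. Extending $f$ to $f(x')e^{-s}$ shows that $\omega_N$ is nondecreasing in $N$.

### C. Gaussian spaces

We use three standard facts [13], [14]. First, products satisfy
$$\|f_1f_2\|_{\mathcal H_{t_1+t_2,u_1+u_2}}\le\|f_1\|_{\mathcal H_{t_1,u_1}}\|f_2\|_{\mathcal H_{t_2,u_2}}.\tag{2}$$

Second, with $\hat\nu(\xi)=\int e^{i\xi\cdot x}d\nu$,
$$D_t(\nu)^2=(4\pi t)^{-N/2}\int e^{-|\xi|^2/4t}|\hat\nu|^2d\xi,\qquad \|f\|^2_{\mathcal H_t}=c_{N,t}\int e^{|\xi|^2/4t}|\hat f|^2d\xi.\tag{3}$$

Third, the functions $\sqrt{(2t)^{|\alpha|}/\alpha!}\,x^\alpha e^{-t|x|^2}$ form an orthonormal basis of $\mathcal H_t$. The polynomial $s^j$ has at most $N^j$ monomials, with coefficients at most $j!$. Hence
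$$\|s^je^{-as}\|_{\mathcal H_{0,a}}\le C_{a,j}N^{j/2}.\tag{4}$$

## III. Dimension Reduction and Change of Bandwidth

We first show that a predictor depends, up to a small error, on a few coordinates and on the length of the remaining ones. The proof is the familiar greedy energy argument, as in [15].

**Lemma 1.** *Let $\|f\|_{\mathcal H_1}\le1$ and $\gamma>0$. There is a subspace $V$ with $\dim V\le\gamma^{-2}$ such that*
$$f(x)=f_0(x')e^{-s}+r(x),\qquad \|f_0\|_{\mathcal H_{1,0}}\le1,\quad\|r\|_{\mathcal H_1}\le1,\quad\|r\|_\infty\le\gamma .$$

*Proof.* Project $f$ orthogonally onto the closed span of $\{K_1(y,\cdot):y\in V\}$, and let $r$ be the residual. Every $\psi$ in this span satisfies $\psi(x)=\psi(x')e^{-s}$, and $r$ vanishes on $V$. So the projection is $f_0(x')e^{-s}$ with $f_0=f|_V$, and both RKHS bounds hold.

Start with $V=\{0\}$. Whenever $|r(x)|>\gamma$ for some $x$, replace $V$ by $V+\mathbb Rx$. The squared norm of the new residual is at most
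$$\|r-r(x)K_1(x,\cdot)\|_{\mathcal H_1}^2<\|r\|_{\mathcal H_1}^2-\gamma^2 .$$
Hence there are at most $\gamma^{-2}$ steps. ∎

Next, we carry a small MMD from one bandwidth to another by the two-constants method of potential theory [16].

**Lemma 2.** *Let $\|\nu\|_{\rm TV}\le1$, $\dim V\le M$ and $D_{a,u}(\nu)\le e^{-L}$, where $a,L,M>0$. If $t>0$, $0<Y\le1$ and $MY^2\le L$, then*
$$\log\frac1{D_{t,u}(\nu)}\ge\frac{L-MY^2/8}{2\log(8/Y)}\,\log\frac{(a+t)^2+t^2Y^2}{(a-t)^2+t^2Y^2}.\tag{5}$$
*In particular,*
$$D_{t,u}(\nu)\le\exp\Big(-\frac{\min(a/t,\,t/a)\,L}{8\log(2+M/L)}\Big).\tag{6}$$
*The same bounds hold in the second index when $\dim V^\perp\le M$.*

*Proof.* The function
$$G(z)=\iint e^{-(a/z)|x'-y'|^2}K_u(x'',y'')\,d\nu(x)\,d\nu(y)$$
is analytic on $\operatorname{Re}z>0$ and satisfies $|G|\le1$. The Gaussian Fourier integral gives
$$G(z)=\Big(\frac z{4\pi a}\Big)^{\dim V/2}\int_Ve^{-z|\xi|^2/4a}S(\xi)\,d\xi,\qquad S(\xi)=\iint e^{i\xi\cdot(x'-y')}K_u(x'',y'')\,d\nu\,d\nu\ge0 .$$
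Put $A=L-MY^2/8$. On the segment $I=1+i[-Y,Y]$ we obtain $|G|\le(1+Y^2)^{M/4}G(1)\le e^{-2A}$.

Consider the Green potential
$$U(z)=\frac1{2Y}\int_{-Y}^Y\log\Big|\frac{z+1-i\tau}{z-1-i\tau}\Big|\,d\tau .$$
It is continuous on the closed right half-plane, harmonic in the interior off $I$, and zero on the imaginary axis and at infinity. On $I$,
$$U\le\log(2\sqrt2)+1-\log Y\le\log(8/Y).$$
The maximum principle gives $\log|G|+2AU/\log(8/Y)\le0$ throughout the half-plane. At $z=a/t$ we have $G(z)=D_{t,u}(\nu)^2$, and the integrand of $U$ is smallest at $\tau=\pm Y$. This proves (5).

For (6), take $Y^2=\min(1,L/M)$. Then $A\ge7L/8$ and $2\log(8/Y)\le7\log(2+M/L)$. With $b=\min(a/t,t/a)$, the last logarithm in (5) is at least $\log(1+2b)\ge b$. ∎

The exponent in (6) loses only a constant factor while the dimension is $O(L)$. This lets us approximate nonsmooth functions of a predictor in that many dimensions.

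**Lemma 3.** *Let $\varphi(y)$ be $|y|^\alpha$ or $\operatorname{sgn}(y)|y|^\alpha$, with $\alpha>0$. Let $0<\theta\le1$, $L\ge1$, $\dim V\le L$ and $\|f_0\|_{\mathcal H_{1,0}}\le1$. There is $v\in\mathcal H_{a,0}$ with*
$$\|\varphi(f_0)-v\|_\infty+e^{-\theta L}\|v\|_{\mathcal H_{a,0}}\le CL^{-\alpha/2},\qquad C=C(a,\alpha,\theta).$$

*Proof.* The map $\psi\mapsto\inf_v\{\|\psi-v\|_\infty+e^{-\theta L}\|v\|_{\mathcal H_{a,0}}\}$ is a seminorm on $C_0(V)$. By the Hahn–Banach and Riesz theorems, its value at $\varphi(f_0)$ equals $\int\varphi(f_0)\,d\lambda$ for a measure with $\|\lambda\|_{\rm TV}\le1$ and $D_a(\lambda)\le e^{-\theta L}$. By (2) and (6), there is $c=c(a,\theta)>0$ such that
$$\Big|\int f_0^m\,d\lambda\Big|\le D_m(\lambda)\le e^{-cL/m},\qquad m=1,2,\dots$$

The derivative of $\varphi$ of order $\lceil\alpha\rceil-1$ is Hölder with exponent $\alpha-\lceil\alpha\rceil+1$. Jackson's theorem [17] therefore gives a polynomial of degree at most $J$ within $CJ^{-\alpha}$ of $\varphi$ on $[-1,1]$. Since $\varphi(0)=0$, we may remove its constant term. Its Chebyshev coefficients are bounded, so its monomial coefficients have absolute sum at most $C3^J$. Thus
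$$\int\varphi(f_0)\,d\lambda\le CJ^{-\alpha}+C3^Je^{-cL/J}.$$
For large $L$, take $J=\lfloor\sqrt{cL}/2\rfloor$, which makes the last term at most $Ce^{-2J}$. For bounded $L$, take $v=0$. ∎

## IV. The High-Dimensional Limit

In this section, we show that the limit of (1) is an approximation error in one variable. For $k\ge1$, let
$$E_k=\inf_{\deg p<k}\ \operatorname*{osc}_{s\ge0}\big[l(e^{-s})-p(s)e^{-as}\big],\tag{7}$$
where $p$ ranges over real polynomials. The lower bound comes from mixtures of spheres.

**Lemma 4.** *Fix $k\ge1$ and $\gamma>0$. For every $N\ge2$ there are finite mixtures $\mathbf P,\mathbf Q$ of uniform distributions on spheres centered at $0$, with positive radii and mixing weights independent of $N$, such that*
$$d_a(\mathbf P,\mathbf Q)\le2(2k/N)^{k/2},\qquad \int l(e^{-|x|^2})\,d(\mathbf P-\mathbf Q)\ge E_k-\gamma .$$
*Consequently, $\omega_N(\epsilon)\ge E_k$ whenever $\epsilon\ge2(2k/N)^{k/2}$.*

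*Proof.* Let $\psi(s)=l(e^{-s})$ and $\mathcal T=\operatorname{span}\{1,\ s^je^{-as}:0\le j<k\}$. Then $E_k$ is twice the uniform distance from $\psi$ to $\mathcal T$. On the finite-dimensional space $\mathcal T+\mathbb R\psi$, the maximum over a suitable finite subset of $(0,\infty)$ approximates the uniform norm to any relative accuracy. Duality on that subset gives a measure $\lambda$ that annihilates $\mathcal T$, with $\|\lambda\|_{\rm TV}\le2$ and $\int\psi\,d\lambda\ge E_k-\gamma$.

Write $\lambda$ as a difference of two probability measures on the subset. Let $\mathbf P,\mathbf Q$ be the rotation-invariant distributions under which $|x|^2$ has these laws. For independent uniform unit vectors $e,e'$, the odd moments of $\langle e,e'\rangle$ vanish and
$$\mathbb E\langle e,e'\rangle^{2j}=(1/2)_j/(N/2)_j.\tag{8}$$
Expanding the factor $e^{2a\langle x,y\rangle}$ of the kernel yields
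$$d_a(\mathbf P,\mathbf Q)^2=\sum_{j\ge0}\frac{j!}{(N/2)_j}\,b_j^2,\qquad b_j=\int\frac{(as)^j}{j!}e^{-as}\,d\lambda .$$
Here $b_j=0$ for $j<k$, and $\sum_j|b_j|\le2$. The ratio $j!/(N/2)_j$ is nonincreasing, so the sum is at most $4k!/(N/2)_k\le4(2k/N)^k$. For the last claim, take $f=K_1(0,\cdot)$ in (1) and let $\gamma\to0$. ∎

No other pair of distributions and no other predictor does worse in the limit.

**Theorem 5.** *Fix $l$, $a>0$ and $k\ge1$, and let $N\to\infty$. If $N^{(k-1)/2}\epsilon_N\to0$, then $\limsup\omega_N(\epsilon_N)\le E_k$. If also $N^{k/2}\epsilon_N\to\infty$, then*
$$\omega_N(\epsilon_N)\to E_k .$$

*Proof.* Lemma 4 gives the lower bound. For the upper bound, fix $p$ of degree less than $k$ and put $l_p(y)=y^ap(\log(1/y))$, with $l_p(0)=0$. For any $f$ and $\nu$ admissible in (1),
$$\int l(|f|)\,d\nu\le\operatorname*{osc}_{[0,1]}(l-l_p)+\int l_p(|f|)\,d\nu .$$
The first term is the oscillation in (7). Taylor's formula for $p$ gives
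$$l_p(ye^{-s})=\sum_{j<k}m_j(y)\,s^je^{-as},\qquad m_j(y)=y^ap^{(j)}(\log(1/y))/j!\,.$$
Each $m_j$ extends continuously to $[0,1]$ with $m_j(0)=0$.

Fix $\gamma>0$. By Lemma 1 and uniform continuity, there is a subspace $V$, of dimension bounded independently of $N$ and $f$, for which $l_p(|f|)$ and $l_p(|f_0(x')|e^{-s})$ differ by at most $\gamma$.

Approximate each $m_j$ by a polynomial without constant term. Apply Lemma 3 to its monomials, with $L$ a sufficiently large constant. This gives $v_j$ with $\|v_j-m_j(|f_0|)\|_\infty\le\gamma$ and with $\|v_j\|_{\mathcal H_{a,0}}$ bounded independently of $N$ and $f$.

The function $\Psi=\sum_{j<k}v_j(x')s^je^{-as}$ is uniformly within $C_{a,k}\gamma$ of $l_p(|f|)$. By (2) and (4), its $\mathcal H_a$ norm is at most $C_{a,p,\gamma}N^{(k-1)/2}$. For all $N$ and $\epsilon$, therefore,
$$\omega_N(\epsilon)\le\operatorname{osc}(l-l_p)+2C_{a,k}\gamma+C_{a,p,\gamma}N^{(k-1)/2}\epsilon.\tag{9}$$
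Let $N\to\infty$, then $\gamma\to0$, and take the infimum over $p$. ∎

**Corollary 6.** *For every $l$ and $a$,*
$$\lim_{\epsilon\to0}\ \sup_N\omega_N(\epsilon)=\min_{c\in\mathbb R}\ \operatorname*{osc}_{0\le y\le1}\big[l(y)-cy^a\big].$$
*The limit is zero if and only if $l$ is a multiple of $y^a$. For the squared loss and $a=1$, it is $1/4$.*

*Proof.* For $k=1$, the bound (9) does not involve $N$. Together with Lemma 4, it shows that the limit is $E_1$, which is the displayed minimum. The mean of the values of $y^2-cy$ at $0$ and $1$ exceeds its value at $1/2$ by $1/4$. Its oscillation is therefore at least $1/4$, with equality at $c=1$. ∎

The value $1/4$ comes from a simple shift. Let $\mathbf Q$ be uniform on the sphere where $f=e^{-|x|^2}$ equals $1/2$. Let $\mathbf P$ place half its mass at the origin and half on a very large sphere. In high dimension, independent draws are nearly orthogonal, so the MMD essentially compares only the means of $f$. These are both about $1/2$, while the means of $f^2$ are $1/4$ and about $1/2$.

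## V. Rates for Power Losses

We now take $l(y)=y^q$ with $q>0$, and allow arbitrary $N\ge1$ and $0<\epsilon\le1$. Put
$$L=\log\frac2\epsilon,\qquad \kappa=\frac{L}{\log(2+N/L)},\qquad\rho=\frac{|a-q|}{a+q},\qquad 
\Delta=\begin{cases}0,&q\text{ an even integer},\\ L^{-q/2},&\text{otherwise.}\end{cases}$$

**Theorem 7.** *There are constants $c,C>0$, depending only on $a$ and $q$, for which the following hold.*

*(i) If $a=q$, then $c(\Delta+\epsilon)\le\omega_N(\epsilon)\le C(\Delta+\epsilon)$.*

*(ii) If $a\ne q$, then $c(\Delta+e^{-C\kappa})\le\omega_N(\epsilon)\le C(\Delta+e^{-c\kappa})$.*

*(iii) If $a\neq q$, $q$ is an even integer, and $N\to\infty$ with $\log N\ll L\ll N$, then*
$$\log(1/\omega_N(\epsilon))=(2+o(1))\,\kappa\log(1/\rho).$$

*Proof.* **Upper bounds for even $q$.** By (2), $\int f^q\,d\nu\le D_q(\nu)$, which settles (i). For (ii), apply (6) to $\nu/2$ with $V=\mathbb R^N$. For (iii), put $T=N/L$ and apply (5) with $Y^2=1/(T\log T)$. Then $NY^2=o(L)$ and $2\log(8/Y)\sim\log T$, and the last logarithm in (5) tends to $2\log(1/\rho)$.

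**Upper bounds for other $q$.** Since $\omega_N\le1$, we may assume $L\ge1$. Apply Lemma 1 with $\gamma=L^{-1/2}$, so that $\dim V\le L$. Let $\varphi(y)=|y|^q$. Taylor's formula with a Hölder remainder, together with the homogeneity of the derivatives of $\varphi$, gives uniformly in $x$
$$|f|^q=\sum_{0\le j<q}\frac{\varphi^{(j)}(f_0(x'))}{j!}\,u_j(x)+O(L^{-q/2}),\qquad u_j=e^{-(q-j)s}r^j .$$
We have $\|u_j\|_\infty\le L^{-j/2}$. By (2), we also have $\|u_j\|_{\mathcal H_{j,q}}\le1$.

Set $\theta=a/(18(a+q))$. Lemma 3 with $\alpha=q-j$ gives a function $v_j(x')$ within $CL^{-(q-j)/2}$ of $\varphi^{(j)}(f_0)/j!$, with $\|v_j\|_{\mathcal H_{a,0}}\le Ce^{\theta L}$. In particular, $\|v_j\|_\infty\le C$. The measures $\nu_j=v_j\nu$ thus satisfy $\|\nu_j\|_{\rm TV}\le C$ and
$$\int|f|^q\,d\nu\le CL^{-q/2}+\sum_{0\le j<q}D_{j,q}(\nu_j).\tag{10}$$

Apply (6) to $\nu/2$ in the first index, with $M=L$. Since $8\log3<9$, we get $D_{a+j,a}(\nu)\le2e^{-2\theta L}$. Hence, by (2),
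$$D_{j,a}(\nu_j)\le\|v_j\|_{\mathcal H_{a,0}}D_{a+j,a}(\nu)\le Ce^{-\theta L}.$$
If $a=q$, inserting this in (10) proves the upper bound in (i). If $a\ne q$, apply (6) to $\nu_j/C$ in the second index, with $M=N$ and with $\theta L$ in place of $L$. This gives $D_{j,q}(\nu_j)\le Ce^{-c\kappa}$, as required for (ii).

**Lower bounds by $\epsilon$ and $\Delta$.** Taking $f=K_1(0,\cdot)$ and $\nu=\frac\epsilon2(\delta_0-\delta_x)$ with $|x|\to\infty$ shows that
$$\omega_N(\epsilon)\ge\epsilon/2=e^{-L}.\tag{11}$$

Suppose $q$ is not an even integer. By monotonicity, it suffices to treat $N=1$. Choose a real even Schwartz function $\chi$ with $\int|\chi|=2$, such that $\hat\chi\ge0$ is supported in $1\le|\xi|\le2$. Let $\nu$ have density $\Lambda\chi(\Lambda x)$, where $\Lambda^2=8aL$. It has mass zero, and (3) gives $D_a(\nu)^2\le4e^{-\Lambda^2/4a}=\epsilon^2$. For the unit-norm function $f=\sqrt2\,xe^{-x^2}$,
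$$\Lambda^q\int|f|^q\,d\nu\longrightarrow2^{q/2}\int|x|^q\chi(x)\,dx\qquad(\Lambda\to\infty).$$
The limit is nonzero, because the Fourier transform of $|x|^q$ away from the origin is $-2\Gamma(q+1)\sin(\pi q/2)|\xi|^{-q-1}$. Changing the sign of $\nu$ if necessary, we get $\omega_N\ge cL^{-q/2}$ for large $L$. Bounded $L$ is covered by (11).

**Lower bound from the mismatch.** Let $a\ne q$, let $\mathcal L_k$ be the Laguerre polynomial, and put $\ell_k(s)=e^{-as}\mathcal L_k(2as)$. The Laplace transform of $\ell_k$ is $(z-a)^k/(z+a)^{k+1}$ [18]. So $\ell_k$ annihilates $s^je^{-as}$ for $j<k$, and $|\int_0^\infty e^{-qs}\ell_k\,ds|=\rho^k/(a+q)$.

Orthonormality and the three-term recurrence give
$$\int_0^\infty\Big(1+\frac{y^2}{(k+1)^2}\Big)e^{-y}\mathcal L_k(y)^2\,dy=1+\frac{6k^2+6k+2}{(k+1)^2}\le7 .$$
By the Cauchy–Schwarz inequality, $\int_0^\infty|\ell_k|\,ds\le2\sqrt{k+1}/a$. The function in (7) vanishes at infinity, so its oscillation is at least its uniform norm. Pairing it with $\ell_k$ yields
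$$E_k\ge\frac{a\,\rho^k}{2(a+q)\sqrt{k+1}}.\tag{12}$$

Fix $\vartheta\in(0,1)$ and let $T=N/L$. For $T$ above a constant $T_0(\vartheta)$, the integer
$$k=\Big\lceil\frac{2L}{(1-\vartheta)\log T}\Big\rceil$$
satisfies $k\le3L$. Enlarging $T_0$ if needed, we have $\log(N/2k)\ge\log(T/6)\ge(1-\vartheta)\log T$. Thus $2(2k/N)^{k/2}\le\epsilon$, and Lemma 4 gives $\omega_N(\epsilon)\ge E_k$.

With $\vartheta=1/2$, (12) now gives $\omega_N\ge ce^{-C\kappa}$. For $T\le T_0$, the same bound follows from (11). In the regime of (iii), both $T$ and $\kappa$ diverge, so (12) gives
$$\log(1/\omega_N)\le\frac{2+o(1)}{1-\vartheta}\,\kappa\log(1/\rho).$$
Letting $\vartheta\to0$ completes the proof. ∎

DRDA has $a=1$, $q=2$ and $\rho=1/3$. The Laguerre generating function gives $e^{-2s}=\frac23\sum_j3^{-j}\ell_j(s)$, and $|\ell_j|\le1$ [18]. Together with (12), this shows that
$$\frac{3^{-k}}{6\sqrt{k+1}}\le E_k\le2\cdot3^{-k}.$$
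At radius $n^{-1/2}$ and large $N$, a small gap $\gamma$ therefore requires a sample size whose exponent in $N$ is asymptotic to $\log_3(1/\gamma)$. Bandwidth $\sigma/\sqrt2$ requires only $n\asymp\gamma^{-2}$.

Even in fixed dimension, the gap for DRDA is not linear in the radius.

**Theorem 8.** *For $a=1$, $q=2$ and fixed $N$, we have $\omega_N(\epsilon)\asymp\epsilon^{1/2}L^{-3/8}$ as $\epsilon\to0$.*

*Proof.* Constants here may depend on $N$. Define $\Lambda\ge1$ by $\epsilon=\Lambda^{-1/2}e^{-\Lambda^2/8}$. The claimed order is that of $\Lambda^{-1}e^{-\Lambda^2/16}$.

Write $\hat f(\xi)=e^{-|\xi|^2/8}\psi(\xi)$, so that $\|\psi\|_{L^2}\le C$ by (3). Then $\int f^2d\nu$ is a quadratic form in $\psi$ whose kernel has modulus
$$C\,e^{-|\xi-\xi'|^2/16}\,e^{-|\xi+\xi'|^2/16}\,|\hat\nu(\xi+\xi')| .$$
Schur's test gives
$$\int f^2d\nu\le C\sup_{\zeta_0}\int e^{-|\zeta-\zeta_0|^2/16}e^{-|\zeta|^2/16}|\hat\nu(\zeta)|\,d\zeta .$$
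By convexity, a sphere meets a unit cube in area at most $2N$. The integral of $e^{-|\zeta-\zeta_0|^2/16}$ over any sphere is therefore at most $C$. Since $|\hat\nu|\le2$, the region $|\zeta|>\Lambda$ contributes at most $C\Lambda^{-1}e^{-\Lambda^2/16}$. By (3) and the Cauchy–Schwarz inequality, the rest contributes at most
$$C\epsilon\Big(\int_0^\Lambda e^{y^2/8}dy\Big)^{1/2}\le C\Lambda^{-1}e^{-\Lambda^2/16}.$$

For the lower bound, take $N=1$. Let $\mathbf P,\mathbf Q$ have densities $1\pm\sin\Lambda x$ with respect to $\mathcal N(0,\Lambda^2)$, and let $f=e^{-x^2/2\Lambda^2}\sin(\Lambda x/2+\pi/4)$. By (3),
$$d_1(\mathbf P,\mathbf Q)^2\le C\int e^{-\xi^2/4-\Lambda^2(\xi-\Lambda)^2}d\xi\le C\epsilon^2,$$
$$\|f\|_{\mathcal H_1}^2\le C\Lambda^2\int e^{\xi^2/4-\Lambda^2(\xi-\Lambda/2)^2}d\xi\le C\Lambda e^{\Lambda^2/16}.$$
With $X\sim\mathcal N(0,\Lambda^2)$, we have $\int f^2\,d(\mathbf P-\mathbf Q)=\mathbb E[e^{-X^2/\Lambda^2}\sin^2\Lambda X]\ge c$. Normalize $f$ and use $\omega_N(C\epsilon)\le C\omega_N(\epsilon)$. ∎

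## VI. Generalization Bound

We return to DA, with a source sample $x_1,\dots,x_{n_s}$ labeled by $g$ and an independent target sample of size $n_t$. For $B\ge1$, let
$$W=\Big\{w\in[0,B]^{n_s}:\sum_iw_i=n_s\Big\},\qquad\hat{\mathbf P}_w=\frac1{n_s}\sum_iw_i\delta_{x_i}.$$
Let $R_t(h)$ and $\hat R_w(h)$ be the means of $|h-g|^q$ under $\mathbf P_t$ and $\hat{\mathbf P}_w$.

**Theorem 9.** *Let $\|g\|_{\mathcal H_1}\le\eta$ and $0<\delta<1$. With probability at least $1-\delta$, for all $w\in W$ and all $\|h\|_{\mathcal H_1}\le\eta$,*
$$|R_t(h)-\hat R_w(h)|\le(2\eta)^q\,\omega_N\Big(d_a(\hat{\mathbf P}_w,\hat{\mathbf P}_t)+\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt{n_t}}\Big).$$

*Proof.* By [19, Proposition A.1], $d_a(\hat{\mathbf P}_t,\mathbf P_t)\le(1+\sqrt{2\log(1/\delta)})/\sqrt{n_t}$ with probability at least $1-\delta$. Use the triangle inequality and apply (1) to $f=(h-g)/2\eta$. ∎

The bound is uniform in $w$, so it covers weights learned jointly with $h$.

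Suppose the density ratio is at most a fixed $B$, and put $n=\min(n_s,n_t)$. The true weights give an MMD of order $O_P(n^{-1/2})$. They can be moved into $W$ by a total change of $|\sum_iw_i-n_s|=O_P(\sqrt{n_s})$. KMM over $W$ therefore achieves an MMD of order $O_P(n^{-1/2})$ as well. By Theorem 5, its risk error for $\eta=1/2$ is at most $E_k+o_P(1)$ once $n\gg N^{k-1}$.

The optimized weights can realize half of this bound.

**Theorem 10.** *Fix $k\ge1$, $\gamma>0$ and $B\ge2$. Take $\mathbf P,\mathbf Q$ from Lemma 4, the source $\mathbf P_s=(\mathbf P+\mathbf Q)/2$, and $h=-g=K_1(0,\cdot)/2$. For any $\beta\in(0,\infty]$, let $\hat w$ minimize*
$$\beta^{-1}\hat R_w(h)+d_a(\hat{\mathbf P}_w,\hat{\mathbf P}_t)^2$$
*over $W$. Let $N\to\infty$ with $n_s=o(N^k)$ and $n_s=o(n_t)$. Then*
$$\max_{\mathbf P_t\in\{\mathbf P,\mathbf Q\}}\Pr\big(|R_t(h)-\hat R_{\hat w}(h)|\ge E_k/2-\gamma\big)\ge1/2-o(1).$$

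Both targets have density ratio at most $2$. Finite $\beta$ gives the weight step of DRDA for the predictor $h$, and $\beta=\infty$ gives KMM.

*Proof.* Run the two problems on the same source sample. Let $\mu,\mu'$ be the empirical target embeddings and $w,w'$ the minimizers. Put $\Phi w=n_s^{-1}\sum_iw_iK_a(x_i,\cdot)$. Adding the two first-order optimality conditions cancels the linear terms and gives
$$\|\Phi(w-w')\|^2\le\langle\Phi(w-w'),\mu-\mu'\rangle .$$
Hence, by Lemma 4,
$$\|\Phi(w-w')\|\le\|\mu-\mu'\|=O_P(N^{-k/2}+n_t^{-1/2})=o_P(n_s^{-1/2}).$$

Let $\mathbf K$ be the source Gram matrix and $e_i=x_i/|x_i|$. Every term in the expansion of $e^{2a\langle x_i,x_j\rangle}$ is positive semidefinite. Keeping the term of degree $2k$ gives $\mathbf K\succeq\mathbf A\mathbf H\mathbf A$, where $\mathbf H_{ij}=\langle e_i,e_j\rangle^{2k}$ and $\mathbf A$ is diagonal. The radii lie in a fixed finite subset of $(0,\infty)$, so the diagonal entries of $\mathbf A$ are bounded below by a positive constant. By (8),
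$$\mathbb E\|\mathbf H-\mathbf I\|_F^2=O(n_s^2N^{-2k})\to0 .$$
Thus $\mathbf K\succeq c\mathbf I$ with probability tending to one. On that event,
$$|\hat R_w(h)-\hat R_{w'}(h)|\le n_s^{-1/2}|w-w'|\le\sqrt{n_s/c}\,\|\Phi(w-w')\|=o_P(1).$$
The two target risks differ by at least $E_k-\gamma$. With probability tending to one, at least one of the two errors is therefore at least $E_k/2-\gamma$. ∎

## VII. Conclusion and Future Work

A Gaussian MMD ball gives a dimension-free certificate exactly when the loss scales as the corresponding power of the predictor kernel. Smoothness of the loss then determines the rate. The common bandwidth of DRDA is matched to the absolute loss. For the squared loss, it leaves a positive gap at every polynomial sample size.

We have not determined the limit at the critical radii $\epsilon\asymp N^{-k/2}$, or the constant in the exponent of Theorem 7(ii) when $L\asymp N$. Theorem 10 concerns the risk estimate of a fixed predictor with noiseless labels. The excess risk of the jointly trained predictor, particularly with noisy labels, remains open.
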